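\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E_b}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\xF}{x_{\mathrm F}}
\newcommand{\mubar}{\bar{\bm\mu}}
\newcommand{\LNWA}{\textnormal{\textsc{LNWA}}}

\title{Understanding Weight Averaging for Post-Training Quantization\\
through a Two-Point Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the last checkpoints of a language model can make it easier to
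quantize. Wang et al.\ (2026) explained this through a Pareto frontier between
the lag and the noise of an averaging kernel. They proved that, along the
frontier, the expected error after quantization improves on uniform averaging
only up to a unique threshold, and that this threshold vanishes below a critical
precision. Their proof follows the error through every change in the support of
the kernel and bounds the accumulated jumps of its derivative. We replace that
analysis with one elementary inequality comparing any two frontier kernels. The
resulting proof never differentiates across a change of support and gives the
same bound on the threshold. It also shows that the tolerance theorem needs no
assumption on the second differences of the training trajectory. The precision
theorem follows by checking two signs. All proofs start from the definition of
the model.
\end{abstract}

\section{Introduction}
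\label{sec:introduction}

Large language models are often compressed by post-training quantization (PTQ)
before deployment, and the accuracy lost in this step depends on how the model
was trained \citep{catalan2026}. One inexpensive way to reduce the loss is to
quantize an average $\sum_{d=0}^{M-1}w_d\bm\theta_{T-d}$ of the last $M$
checkpoints. Spreading the kernel $\bm w$ over older checkpoints removes noise,
but it also makes the average lag behind training.

\citet{wang2026} made this trade-off precise. They described the Pareto-optimal
kernels, a family they call Lag--Noise Trade-off Weight Averaging (\LNWA), and
indexed it by $x\in[0,1]$, from uniform averaging to the last checkpoint alone.
Their main theorem concerns the expected reconstruction error $\Err(x)$ after
$b$-bit quantization. There is a threshold $\tau_b=\mathcal O(1/T)$ such that
$\Err(x)<\Err(0)$ for $0<x<\tau_b$ and $\Err(x)>\Err(0)$ for $x>\tau_b$, with
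quadratic estimates on both sides. A second theorem, built on the first,
determines the precisions at which $\tau_b=0$.

The difficulty is that $\Err$ is only piecewise quadratic, and its slope may drop
whenever a checkpoint leaves the support of the kernel. The original proof
computes the curvature of each piece, locates all breakpoints, and expands each
slope jump in second differences of the mean trajectory. It then sums the jumps
against their positions, shows that $(\Err(x)-\Err(0))/x$ increases, and compares
the two endpoints. Finally, it bounds the zero of this quotient in two passes.

We avoid these steps by proving, for all $0\leq x<x'\leq1$,
\begin{equation}
 \Err(x')-\Err(x)\ \geq\
 \underbrace{k_b\,(x'^2-x^2)}_{\text{least cost in noise}}
 \ -\underbrace{k_b\,\delta_T\,(x'-x)}_{\text{largest gain from less lag}}.
 \label{eq:two-point}
\end{equation}
Here $k_b>0$ is explicit, and $\delta_T=\mathcal O(1/T)$ is exactly the upper
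bound on $\tau_b$ stated by \citet{wang2026}. By Eq.~(\ref{eq:two-point}), the
error increases once $x\geq\delta_T/2$. Up to that point, for large $T$, no
checkpoint has left the support and the error is a single parabola. Our
contributions are the following.
\begin{enumerate}
\item We derive Eq.~(\ref{eq:two-point}) from the optimality of the frontier
kernels and the fact that two of them cross only once
(Lemmas~\ref{lem:crossing} and~\ref{lem:two-point}).
\item We deduce the tolerance theorem under weaker assumptions, with one
explicit condition on $T$ (Theorem~\ref{thm:tolerance}).
\item The same argument shows that the optimal position is $\tau_b/2$, so the
precision theorem needs no separate study of global optimality
(Theorem~\ref{thm:precision}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\textbf{Weight averaging and quantization.}
The variance reduction obtained by averaging iterates is classical
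\citep{polyak1992}, and \citet{catalan2026} studied checkpoint averaging before
PTQ empirically. The model used here and the three theorems of
Section~\ref{sec:method} are due to \citet[Theorems~4.1--4.3]{wang2026}, whose
proofs are the only earlier ones we know. We keep their formula for the expected
error, their quadratic expansion near uniform averaging, and their argument for
the signs of its linear terms, and we reprove each. The new part is the global
argument, which replaces their Lemmas~A.10, A.11 and~A.14 and the
difference-quotient analysis between Lemmas~A.10 and~A.11.

\textbf{Optimal weights.}
Truncated linear weights are familiar solutions of bias--variance problems on
the simplex, notably for nearest-neighbor rules \citep{samworth2012,anava2016}.
They are Euclidean projections onto the simplex \citep{wang2013}, and
Eq.~(\ref{eq:projection}) below is the usual optimality inequality for a
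projection. Lemma~\ref{lem:crossing} applies the standard fact that
distributions whose mass functions cross once are stochastically ordered
\citep[Section~1.A]{shaked2007}.

\textbf{Dithered rounding.}
The quantizer is a two-stage idealization of GPTQ \citep{frantar2022} with
triangular dither. Such dither makes the first two moments of the rounding error
independent of the input \citep{gray1993,wannamaker2000}. We include the short
calculation.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\|\bm z\|_{\bm G}^2=\bm z^\top\bm G\bm z$, and $[a]_+=\max\{a,0\}$. Fix
$M\geq2$. Unless indicated otherwise, $d$ ranges over $\{0,\ldots,M-1\}$ and
$i,j$ over $\{1,\ldots,M-1\}$. Set
\[
 \bar d_q=\frac{q-1}2,\qquad
 D_q=\sum_{d<q}(\bar d_q-d)^2=\frac{q(q^2-1)}{12},\qquad
 m_0=\bar d_M,\qquad
 \xF=\frac{D_M}{Mm_0^2}=\frac{M+1}{3(M-1)}.
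\]
Note that $\sum_d(m_0-d)=0$ and $1/3<\xF\leq1$.

\begin{definition}[Averaging, Lag and Noise]
The retained checkpoints are random vectors
$\bm\theta_{T-d}=\bm\mu_{T-d}+\bm\epsilon_{T-d}\in\mathbb R^P$ with means
$\bm\mu_{T-d}$. All expectations are conditional on the initialization and
training setup. The mean increments, newest first, are
$\bm v_j=\bm\mu_{T-j+1}-\bm\mu_{T-j}$. A kernel is a deterministic element of the
probability simplex $\mathcal W_M\subset\mathbb R^M$. Its average, mean, lag and
noise factor are
\[
 \bm\theta^{\bm w}=\sum_dw_d\bm\theta_{T-d},\qquad
 \bm\mu^{\bm w}=\sum_dw_d\bm\mu_{T-d},\qquad
 m(\bm w)=\sum_dd\,w_d,\qquad R(\bm w)=\|\bm w\|^2.
\]
\end{definition}

\begin{definition}[Two-stage Quantizer]
\label{def:quantizer}
Let $\bm G\succ0$ be the $P\times P$ calibration matrix. Split the coordinates
into nonempty groups $\mathrm f,\mathrm r$ with fixed range multipliers
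$H_{\mathrm f},H_{\mathrm r}>0$. For a kernel $\bm w$, an integer precision
$b\geq2$ and a group $\mathrm g$, the scale and step are
\[
 s=\bigl(\E\|\bm\theta^{\bm w}\|^2/P\bigr)^{1/2},\qquad
 \Delta_{\mathrm g}=\frac{2H_{\mathrm g}s}{2^b-1}.
\]
A scalar input $z$ of group $\mathrm g$ is rounded to
$\Delta_{\mathrm g}\bigl(N-\frac{2^b-1}2\bigr)$, where
\[
 N=\operatorname{clip}_{[0,2^b-1]}\bigl\lfloor y+U+U'+\tfrac12\bigr\rfloor,
 \qquad y=\frac z{\Delta_{\mathrm g}}+\frac{2^b-1}2,
\]
and $U,U'$ are fresh independent uniform variables on $[-1/2,1/2]$. Let
$\bm J=\bm G_{\mathrm{rr}}^{-1}\bm G_{\mathrm{rf}}$. The quantizer rounds
$\bm\theta^{\bm w}_{\mathrm f}$ coordinatewise, with error $\bm e$, and then
rounds $\bm\theta^{\bm w}_{\mathrm r}-\bm J\bm e$, with error $\bm\eta$. Its
output and expected reconstruction error are
\[
 Q_b(\bm\theta^{\bm w})=\bm\theta^{\bm w}
   +\begin{pmatrix}\bm e\\\bm\eta-\bm J\bm e\end{pmatrix},\qquad
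 \Err(\bm w)=\tfrac12\E\|Q_b(\bm\theta^{\bm w})-\bm\mu_T\|_{\bm G}^2.
\]
\end{definition}

\section{Two-Point Analysis of the Lag--Noise Trade-off}
\label{sec:method}

We describe the frontier (Section~\ref{sec:frontier}), determine the shape of the
error along it (Section~\ref{sec:tolerance}), and then vary the precision
(Section~\ref{sec:precision}). Appendix~\ref{app:proofs} contains the
assumptions and complete proofs.

\subsection{The frontier as a family of truncated lines}
\label{sec:frontier}

A kernel is Pareto optimal if no other kernel lowers one of $m,R$ without raising
the other. These kernels turn out to be the truncated lines
$w_d=[\alpha-td]_+$ with $0\leq t\leq1$. Our proofs use this form, which does not
mention the size of the support. In the notation of \citet{wang2026}, the result
reads as follows.

\begin{theorem}[Frontier Kernels]
\label{thm:frontier}
For $0\leq\lambda<\infty$, the function $R+\lambda m^2$ has a unique minimizer
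$\bm w_\lambda$ on $\mathcal W_M$. Its support is $\{0,\ldots,q-1\}$ for some
$2\leq q\leq M$, and
\[
 (\bm w_\lambda)_d=\frac1q+\frac{\lambda\bar d_q}{1+\lambda D_q}(\bar d_q-d)
 \qquad(d<q).
\]
As $\lambda\to\infty$, it tends to $\bm w_\infty=(1,0,\ldots,0)$. The kernels
$\bm w_\lambda$, $0\leq\lambda\leq\infty$, are exactly the Pareto-optimal ones,
and $m$ maps this set of kernels bijectively onto $[0,m_0]$.
\end{theorem}

For $x\in[0,1]$, let $\bm w(x)$ be the frontier kernel with lag $m_0(1-x)$, and
let $\bm\mu(x)$, $R(x)$ and $\Err(x)$ be its mean, noise factor and error. Thus
$\bm w(0)$ is uniform and $\bm\mu(1)=\bm\mu_T$. Write $\mubar=\bm\mu(0)$.

\subsection{Tolerance and degradation from one inequality}
\label{sec:tolerance}

Suppose that the noise is isotropic with variance $\sigma^2$ and uncorrelated
across checkpoints, that rounding inputs stay within range, and that
$\|\bm v_j\|\leq V/T$ (Assumptions~\ref{ass:noise}--\ref{ass:drift}). Put
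\[
 N_G=\frac{\sigma^2}2\tr\bm G,\qquad
 c_G=\frac{H_{\mathrm f}^2\tr(\bm G_{\mathrm{ff}}-\bm G_{\mathrm{fr}}\bm J)
      +H_{\mathrm r}^2\tr\bm G_{\mathrm{rr}}}{2P},\qquad
 \gamma_b=\frac{c_G}{(2^b-1)^2}.
\]
By Lemma~\ref{lem:error}, the error splits into a mean term and a noise term:
\begin{equation}
 \Err(\bm w)=f_b(\bm\mu^{\bm w})+S_bR(\bm w),\qquad
 \begin{aligned}
 f_b(\bm\mu)&=\tfrac12\|\bm\mu-\bm\mu_T\|_{\bm G}^2+\gamma_b\|\bm\mu\|^2,\\
 S_b&=N_G+\gamma_bP\sigma^2.
 \end{aligned}
 \label{eq:error}
\end{equation}
Along the frontier, the mean moves by at most $V/T$ per unit of lag, whereas $R$
grows at least as fast as $m_0^2x^2/D_M$. These two facts give
Eq.~(\ref{eq:two-point}) with
\begin{equation}
 k_b=\frac{m_0^2S_b}{D_M},\qquad
 \delta_T=\frac{D_MV}{m_0T}B_T,\qquad
 B_T=\frac{gV\ell}{N_G}+\frac{2A_*}{P\sigma^2},
 \label{eq:constants}
\end{equation}
where $\ell=(M-1)/T$, $g=\|\bm G\|$ and $A_*=\|\bm\mu_T\|+V\ell$.

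On $[0,\xF]$ the truncation is inactive, so the error is a parabola. With
$\bm u=\frac{m_0}{D_M}\sum_d(m_0-d)\bm\mu_{T-d}$, its initial slope $-\beta_b$
and curvature $K_b$ are given by
\[
 \beta_b=\bm u^\top\bm G(\bm\mu_T-\mubar)-2\gamma_b\mubar^\top\bm u,\qquad
 K_b=\|\bm u\|_{\bm G}^2+2\gamma_b\|\bm u\|^2+2k_b\ \geq\ 2k_b>0.
\]
The parabola locates the threshold, and Eq.~(\ref{eq:two-point}) controls the
rest of the frontier.

\begin{theorem}[Tolerance and Degradation]
\label{thm:tolerance}
Let Assumptions~\ref{ass:noise}--\ref{ass:drift} hold. Suppose that
$\delta_T\leq\xF/2$, which is true for all sufficiently large $T$. Then, for
every $b\geq2$, the threshold $\tau_b=[2\beta_b/K_b]_+$ satisfies
\[
 0\leq\tau_b\leq\delta_T
 =\frac{D_MV}{m_0T}\left(\frac{gV\ell}{N_G}+\frac{2A_*}{P\sigma^2}\right),
\]
and it is the unique number in $[0,1)$ with the following two properties.

\noindent\textbf{(i) Tolerance.} If $0<x\leq\tau_b$, then
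\[
 -\frac{K_b}2x(\tau_b-x)\leq\Err(x)-\Err(0)\leq-\frac{k_b}2x(\tau_b-x).
\]
\textbf{(ii) Degradation.} If $\tau_b<x\leq1$, then
\[
 \Err(x)-\Err(0)\geq\frac{k_b}2x(x-\tau_b)>0.
\]
In addition, $\Err$ strictly decreases on $[0,\tau_b/2]$ and strictly increases
on $[\tau_b/2,1]$, so its unique minimizer on $[0,1]$ is $x_b=\tau_b/2$.
\end{theorem}

This contains Theorem~4.2 of \citet{wang2026}, together with the monotonicity
statement added in their appendix. Their appendix also names particular values
of the two constants, which involve a bound on second differences.
Proposition~\ref{prop:constants} recovers those values under that bound. It is
not used in any other proof.

\subsection{Precision determines the sign of the initial slope}
\label{sec:precision}

Since $x_b=[\beta_b/K_b]_+$, the preferred kernel differs from uniform averaging
exactly when $\beta_b>0$. If the increments vary slowly, are aligned and do not
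vanish (Assumptions~\ref{ass:smooth} and~\ref{ass:alignment}), this inequality
can be solved for $b$.

\begin{theorem}[Critical Precision]
\label{thm:precision}
Let Assumptions~\ref{ass:noise}--\ref{ass:alignment} hold and let $T$ be
sufficiently large. Then
\[
 b_{\mathrm{crit}}=\log_2\left(1+\sqrt{
 \frac{2c_G\,\mubar^\top\bm u}{\bm u^\top\bm G(\bm\mu_T-\mubar)}}\right)
\]
is well defined. For every $b\geq2$, we have $x_b=\tau_b=0$ if
$b\leq b_{\mathrm{crit}}$, and $x_b,\tau_b>0$ if $b>b_{\mathrm{crit}}$. In
particular, only the second case occurs when $b_{\mathrm{crit}}<2$. The map
$b\mapsto x_b$ is nondecreasing, and it increases strictly above
$b_{\mathrm{crit}}$.
\end{theorem}

\section{Conclusion}

The transition from tolerance to degradation follows from comparing two frontier
kernels directly. The gain from reducing lag is at most linear, with a slope of
order $1/T$, while the cost in noise is at least quadratic. The threshold and the
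optimum therefore lie on the initial parabola, where both can be read off, and
the later changes of support need no analysis.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. The proofs have
not been checked with a proof assistant.

\appendix
\section{Theoretical Proofs}
\label{app:proofs}

\subsection{Setup}

Theorem~\ref{thm:tolerance} uses three assumptions.

\begin{assumption}[Isotropic Uncorrelated Noise]
\label{ass:noise}
For some $\sigma>0$, the matrix
$\E[\bm\epsilon_{T-d}\bm\epsilon_{T-d'}^\top]$ equals $\sigma^2\bm I$ if $d=d'$
and vanishes otherwise.
\end{assumption}

\begin{assumption}[Inputs within Range]
\label{ass:range}
For every kernel and precision, each rounding input $z$ of group $\mathrm g$
satisfies $|z|<H_{\mathrm g}s\,(1-1/(2^b-1))$ almost surely.
\end{assumption}

\begin{assumption}[Slow Drift]
\label{ass:drift}
The increments satisfy $\|\bm v_j\|\leq V/T$. The quantities $M,P,\bm G,\sigma,V$
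do not depend on $T$, and $\sup_T\|\bm\mu_T\|<\infty$.
\end{assumption}

\subsection{The Pareto frontier}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
For $t\in[0,1]$, let $w^t_d=[\alpha-td]_+$, where $\alpha>0$ is the unique
intercept making these numbers sum to one. The positive terms form a prefix, so
the sum equals $\max_{1\leq q\leq M}q(\alpha-t\bar d_q)$, and
$\alpha=\min_{1\leq q\leq M}(1/q+t\bar d_q)$. Hence $\bm w^t$ moves continuously
from the uniform kernel at $t=0$ to $(1,0,\ldots,0)$ at $t=1$. For $t<1$ we have
$w^t_0=\alpha\leq(1+t)/2<1$, so the support has size at least two and
$m(\bm w^t)>0$.

Let $\bm w=\bm w^t$ and $\bm z\in\mathcal W_M$. Since $w_d+td\geq\alpha$, with
equality when $w_d>0$, we have $\sum_d(w_d+td)(z_d-w_d)\geq\alpha-\alpha=0$.
Expanding $\|\bm z\|^2$ around $\bm w$ gives
\begin{equation}
 R(\bm z)-R(\bm w)\geq2t\bigl(m(\bm w)-m(\bm z)\bigr)+\|\bm z-\bm w\|^2.
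 \label{eq:projection}
\end{equation}
Thus every other kernel with no more lag than $\bm w^t$ has strictly more noise.
So each $\bm w^t$ is Pareto optimal and dominates all other kernels of the same
lag. By continuity, these lags cover $[0,m_0]$. A kernel of larger lag is
dominated by $\bm w^0$, by Eq.~(\ref{eq:projection}) at $t=0$. The $\bm w^t$ are
therefore all the Pareto-optimal kernels, one for each lag in $[0,m_0]$.

The continuous function $\lambda=t/m(\bm w^t)$ maps $[0,1)$ onto $[0,\infty)$.
Adding
\[
 \lambda m(\bm z)^2-\lambda m(\bm w)^2
 \geq2\lambda m(\bm w)\bigl(m(\bm z)-m(\bm w)\bigr)
 =2t\bigl(m(\bm z)-m(\bm w)\bigr)
\]
to Eq.~(\ref{eq:projection}) shows that $\bm w^t$ is the unique minimizer
$\bm w_\lambda$. If its support has size $q$, normalization gives
$w_d=1/q+t(\bar d_q-d)$ for $d<q$, and so $m(\bm w)=\bar d_q-tD_q$. Solving
$t=\lambda m(\bm w)$ gives $t=\lambda\bar d_q/(1+\lambda D_q)$. Finally,
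$m(\bm w_\lambda)\leq1/\lambda\to0$ gives the stated limit.
\end{proof}

\subsection{PTQ tolerance and degradation}

We first evaluate the error. The calculation condenses Lemmas~A.7--A.9 of
\citet{wang2026}.

\begin{lemma}[Expected Error]
\label{lem:error}
Under Assumptions~\ref{ass:noise} and~\ref{ass:range}, Eq.~(\ref{eq:error})
holds for every kernel, and $c_G>0$.
\end{lemma}

\begin{proof}
Condition on a rounding input. Assumption~\ref{ass:range} gives
$1/2<y<2^b-3/2$ in Definition~\ref{def:quantizer}, so clipping is inactive. Given
$U'$, the code $N$ is $\lfloor y+U'\rfloor$ plus a Bernoulli variable whose
parameter $\varphi$ is the fractional part of $y+U'$. As $\varphi$ is uniform on
$[0,1)$, the code has mean $y$ and variance
$\E[\varphi(1-\varphi)]+\operatorname{Var}U'=\frac16+\frac1{12}=\frac14$.

This holds conditionally on $\bm\theta^{\bm w}$ and all earlier draws. Hence,
given $\bm\theta^{\bm w}$, the vector $\bm\zeta=(\bm e,\bm\eta)$ has mean zero
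and covariance
$\frac14\operatorname{diag}(\Delta_{\mathrm f}^2\bm I,\Delta_{\mathrm r}^2\bm I)$.
Moreover, $Q_b(\bm\theta^{\bm w})=\bm\theta^{\bm w}+\bm L\bm\zeta$, where
\[
 \bm L=\begin{pmatrix}\bm I&\bm0\\-\bm J&\bm I\end{pmatrix},\qquad
 \bm L^\top\bm G\bm L=\operatorname{diag}
 (\bm G_{\mathrm{ff}}-\bm G_{\mathrm{fr}}\bm J,\ \bm G_{\mathrm{rr}})\succ0.
\]
It follows that $c_G>0$ and $\frac12\E\|\bm L\bm\zeta\|_{\bm G}^2=\gamma_bPs^2$.
The cross term has mean zero, so
\[
 \Err(\bm w)=\tfrac12\E\|\bm\theta^{\bm w}-\bm\mu_T\|_{\bm G}^2
   +\gamma_b\E\|\bm\theta^{\bm w}\|^2.
\]
This is Eq.~(\ref{eq:error}), because $\bm\theta^{\bm w}$ has mean
$\bm\mu^{\bm w}$ and covariance $\sigma^2R(\bm w)\bm I$.
\end{proof}

The next two lemmas compare an arbitrary pair of frontier kernels. In both, fix
$0\leq x<x'\leq1$ and write
\[
 \bm w=\bm w(x),\qquad\bm z=\bm w(x'),\qquad
 h=m(\bm w)-m(\bm z)=m_0(x'-x)>0.
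\]

\begin{lemma}[Single Crossing]
\label{lem:crossing}
The vector $(\bm\mu(x')-\bm\mu(x))/h$ is a convex combination of the increments
$\bm v_j$.
\end{lemma}

\begin{proof}
Let $c_j=\sum_{d\geq j}(w_d-z_d)=-\sum_{d<j}(w_d-z_d)$. Using
$\bm\mu_{T-d}=\bm\mu_T-\sum_{j\leq d}\bm v_j$ and exchanging sums, we obtain
$\bm\mu(x')-\bm\mu(x)=\sum_jc_j\bm v_j$ and $\sum_jc_j=h$. Two lines cross at
most once and $[\cdot]_+$ is nondecreasing, so the sequence $w_d-z_d$ changes
sign at most once. By their two expressions, the $c_j$ are then all nonnegative
or all nonpositive. Their sum is positive, so they are nonnegative.
\end{proof}

\begin{lemma}[Two-Point Inequality]
\label{lem:two-point}
Under Assumptions~\ref{ass:noise}--\ref{ass:drift},
\[
 \Err(x')-\Err(x)\geq k_b(x'-x)(x'+x-\delta_T).
\]
\end{lemma}

\begin{proof}
Write $w_d=[\alpha-td]_+$. Since $\sum_d(m_0-d)=0$ and $[\cdot]_+$ is
$1$-Lipschitz,
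\[
 m_0x=\sum_d(m_0-d)\bigl(w_d-[\alpha-tm_0]_+\bigr)\leq tD_M.
\]
By Cauchy--Schwarz, $h=\sum_d(m_0-d)(z_d-w_d)\leq\sqrt{D_M}\,\|\bm z-\bm w\|$.
Inserting both bounds into Eq.~(\ref{eq:projection}) gives
\[
 S_b\bigl(R(x')-R(x)\bigr)\geq S_b\,\frac{2m_0xh+h^2}{D_M}=k_b(x'^2-x^2).
\]
Every $\bm\mu$ in the convex hull of the retained means has
$\|\bm\mu-\bm\mu_T\|\leq V\ell$, and hence
\begin{equation}
 \|\nabla f_b(\bm\mu)\|=\|\bm G(\bm\mu-\bm\mu_T)+2\gamma_b\bm\mu\|
 \leq gV\ell+2\gamma_bA_*\leq S_bB_T.
 \label{eq:gradient}
\end{equation}
The last step uses $S_b\geq N_G$ and $S_b\geq\gamma_bP\sigma^2$.
Lemma~\ref{lem:crossing} gives $\|\bm\mu(x')-\bm\mu(x)\|\leq Vh/T$, so
\[
 f_b(\bm\mu(x'))-f_b(\bm\mu(x))\geq-S_bB_TVh/T=-k_b\delta_T(x'-x).
\]
Add the two estimates and apply Eq.~(\ref{eq:error}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tolerance}]
By Assumption~\ref{ass:drift}, $B_T$ is bounded. Thus $\delta_T$, which does not
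depend on $b$, tends to zero. Assume $\delta_T\leq\xF/2$.

\emph{The initial parabola.}
For $0\leq x\leq\xF$, put $t=m_0x/D_M\leq1/(Mm_0)\leq1$. The numbers
$1/M+t(m_0-d)$ are nonnegative and sum to one, so they form $\bm w^t$. Its lag is
$m_0-tD_M=m_0(1-x)$, so it is $\bm w(x)$. Hence $\bm\mu(x)=\mubar+x\bm u$ and
$R(x)=1/M+m_0^2x^2/D_M$. With $r=2\beta_b/K_b$, Eq.~(\ref{eq:error}) becomes
\begin{equation}
 \Err(x)-\Err(0)=\frac{K_b}2\,x(x-r)\qquad(0\leq x\leq\xF).
 \label{eq:parabola}
\end{equation}
By Lemma~\ref{lem:two-point} for the pair $(0,x)$, this is at least
$k_bx(x-\delta_T)$. Dividing by $x$ and letting $x\downarrow0$ gives
$r\leq2k_b\delta_T/K_b\leq\delta_T$. Therefore
$\tau_b=[r]_+\leq\delta_T\leq\xF/2<1$. Eq.~(\ref{eq:parabola}) now gives
$\Err(\tau_b)=\Err(0)$, part~(i), part~(ii) for $x\leq\xF$, and the asserted
monotonicity on $[0,\xF]$.

\emph{The rest of the frontier.}
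Since $\xF>\delta_T$, Lemma~\ref{lem:two-point} shows that $\Err$ strictly
increases on $[\xF,1]$. For $x>\xF\geq2\delta_T$, the same lemma for the pair
$(\tau_b,x)$ gives
\[
 \Err(x)-\Err(0)=\Err(x)-\Err(\tau_b)
 \geq k_b(x-\tau_b)(x-\delta_T)\geq\frac{k_b}2x(x-\tau_b).
\]
This completes~(ii). Finally, (i) and~(ii) force
$[0,\tau_b]=\{x:\Err(x)\leq\Err(0)\}$, so the threshold is unique.
\end{proof}

\subsection{Dependence on precision}

Theorem~\ref{thm:precision} uses two further assumptions, with constants
$A\geq0$ and $\nu>0$ independent of $T$.

\begin{assumption}[Small Second Differences]
\label{ass:smooth}
For $2\leq j<M$, we have $\|\bm v_j-\bm v_{j-1}\|\leq\kappa:=A/T^2$.
\end{assumption}

\begin{assumption}[Aligned, Nonvanishing Progress]
\label{ass:alignment}
For all $i,j$, we have $\bm v_i^\top\bm v_j\geq0$ and
$\bm\mu_{T-M+1}^\top\bm v_j\geq0$. For large $T$, also $\|\bm v_1\|\geq\nu/T$.
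\end{assumption}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
Let $p=\bm u^\top\bm G(\bm\mu_T-\mubar)$ and $n=\mubar^\top\bm u$.
Lemma~\ref{lem:crossing}, for the pairs $(0,\xF)$ and $(0,1)$, shows that
$\bm u/m_0$ and $(\bm\mu_T-\mubar)/m_0$ are convex combinations of the $\bm v_j$.
Since $\mubar=\bm\mu_{T-M+1}+\sum_j(j/M)\bm v_j$, alignment gives $n\geq0$. Both
combinations lie within $MA/T^2$ of $\bm v_1$, and $\nu\leq\|T\bm v_1\|\leq V$.
Hence, for large $T$,
\[
 T^2p/m_0^2=\|T\bm v_1\|_{\bm G}^2+\mathcal O(1/T)
 \geq\lambda_{\min}(\bm G)\nu^2-\mathcal O(1/T)>0.
\]
By Theorem~\ref{thm:tolerance}, $x_b=\tau_b/2=[p-2\gamma_bn]_+/K_b$. This is
positive exactly when $(2^b-1)^2>2c_Gn/p$, that is, when $b>b_{\mathrm{crit}}$.
As $b$ grows, $\gamma_b$ strictly decreases. The numerator is therefore
nondecreasing and $K_b$ strictly decreases, which proves both monotonicity
claims.
\end{proof}

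\section{Assumptions, Constants and Limitation}

\subsection{Comparison with the original statement}

Our Assumptions~\ref{ass:noise}--\ref{ass:drift} and the scale in
Definition~\ref{def:quantizer} are contained in the hypotheses of the tolerance
theorem of \citet[Assumptions~A.3--A.7]{wang2026}. We omit their almost-sure
bound on the noise and their bound on second differences, which is our
Assumption~\ref{ass:smooth}. Our Assumption~\ref{ass:alignment} combines their
Assumptions~A.8--A.10. Their proof takes $T$ large enough that $2\delta_T<\xF$
and that four further inequalities hold, so our condition on $T$ is no stronger.

The appendix version of their tolerance theorem (their Theorem~A.2) uses the
constants
\[
 k_b^*=m_0^2\Bigl(\min_{2\leq q\leq M}a_{q,b}-H_M\Gamma_b\kappa\Bigr),\qquad
 K_b^*=m_0^2\Bigl(\max_{2\leq q\leq M}a_{q,b}+H_M\Gamma_b\kappa\Bigr),
\]
where
\begin{gather*}
 a_{q,b}=\|\bm a_q\|_{\bm G}^2+2\gamma_b\|\bm a_q\|^2+\frac{2S_b}{D_q},\qquad
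 \bm a_q=\frac1{D_q}\sum_{d<q}(\bar d_q-d)\bm\mu_{T-d},\\
 H_M=\frac{12(M-2)(M-1)}{(3M-5)^2},\qquad
 \Gamma_b=g\max_d\|\bm\mu_{T-d}-\bm\mu_T\|+2\gamma_b\max_d\|\bm\mu_{T-d}\|.
\end{gather*}
These values, too, can be reached without examining any change of support, by
completing a square.

\begin{proposition}[Sharper Constants]
\label{prop:constants}
Let Assumptions~\ref{ass:noise}--\ref{ass:smooth} hold. For sufficiently large
$T$, uniformly in $b$, parts~(i) and~(ii) of Theorem~\ref{thm:tolerance} hold
with $k_b$ replaced by
\[
 \hat k_b=K_b-72M^5\Gamma_b^2\kappa^2/S_b=\bigl(1-\mathcal O(T^{-4})\bigr)K_b.
\]
They also hold with $(k_b,K_b)$ replaced by $(k_b^*,K_b^*)$, and $k_b^*>0$.
\end{proposition}

\begin{proof}
As in Eq.~(\ref{eq:gradient}), $\|\nabla f_b\|\leq\Gamma_b\leq S_bB_T$ on the
convex hull of the retained means. So $\Gamma_b\kappa/S_b=\mathcal O(T^{-2})$
uniformly in $b$. Since $K_b=m_0^2a_{M,b}$ and $a_{q,b}\geq2S_b/D_M$, this gives
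the estimate for $\hat k_b$, and $0<k_b^*\leq K_b\leq K_b^*$ for large $T$. By
Eq.~(\ref{eq:parabola}), only~(ii) for $x>\xF$ remains. In that case $M\geq3$, so
$H_M>0$ and $k_b^*\leq K_b-m_0^2H_M\Gamma_b\kappa\leq\hat k_b$ for large $T$. It
suffices to treat $\hat k_b$.

Let $\tilde w_d=1/M+m_0x(m_0-d)/D_M$, $\tilde{\bm\mu}=\mubar+x\bm u$ and
$\bm\xi=\bm w(x)-\tilde{\bm w}$. Then $\sum_d\xi_d=\sum_dd\,\xi_d=0$.
Consequently $R(x)=\|\tilde{\bm w}\|^2+\|\bm\xi\|^2$, and
\[
 \|\bm\mu(x)-\tilde{\bm\mu}\|
 =\Bigl\|\sum_d\xi_d(\bm\mu_{T-d}-\bm\mu_T+d\bm v_1)\Bigr\|
 \leq\sum_d|\xi_d|\binom d2\kappa\leq\tfrac12M^{5/2}\kappa\|\bm\xi\|.
\]
The gradient of $f_b$ is affine and $\tilde{\bm\mu}=3\bm\mu(x/3)-2\bm\mu(0)$, so
$\|\nabla f_b(\tilde{\bm\mu})\|\leq5\Gamma_b$. The polynomial identity behind
Eq.~(\ref{eq:parabola}) holds for all $x$ and reads
$f_b(\tilde{\bm\mu})+S_b\|\tilde{\bm w}\|^2=\Err(0)+K_bx(x-r)/2$. By convexity of
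$f_b$,
\[
 \Err(x)-\Err(0)-\frac{K_b}2x(x-r)
 \geq S_b\|\bm\xi\|^2-\tfrac52M^{5/2}\Gamma_b\kappa\|\bm\xi\|
 \geq-\frac{2M^5\Gamma_b^2\kappa^2}{S_b}.
\]
Since $r\leq\tau_b$ and $x(x-\tau_b)/2\geq\xF^2/4\geq1/36$, this is~(ii) with
$\hat k_b$.
\end{proof}

\subsection{Limitation}

The results concern the idealized model of \citet{wang2026}, with dithered
rounding, one global scale, and a window of fixed size as $T$ grows. We report no
experiments and refer to their paper for evidence on trained language models.

\end{document}
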